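# A note on the limit law of the Bernstein copula density estimator for all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the pointwise limit law of the rank-based Bernstein estimator of a $d$-dimensional copula density for every sequence of orders $m\to\infty$. It suffices that the copula has a density near the interior point considered, continuous and positive at that point. The estimator is then asymptotically normal if and only if $m=o(n^{2/d})$; for $d=2$ the known range was slightly smaller than $m=o(n^{1/2})$. If $m/n^{2/d}$ has a positive finite limit, the limit law is that of a Poisson series. For $d=2$ this is a generalized Dickman law, and the result covers the empirical beta copula. For larger orders the logarithm of the estimator has a Weibull limit. If $\liminf m/n^{2/(d+2)}>0$, the same results hold for an arbitrary copula, at almost every point where its absolutely continuous part has positive density. For $d=2$, the central limit theorem holds almost everywhere for every copula exactly when $\liminf m/n^{1/2}>0$ and $m/n\to0$.

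*AMS subject classifications:* primary 62G07; secondary 62G20, 62H05

*Keywords:* Asymptotic normality; Bernstein estimator; Copula density; Dickman distribution; Empirical beta copula

## 1. Introduction

The copula density describes the dependence in a random vector separately from the marginals. Without a parametric model, it can be estimated by differentiating a Bernstein polynomial of the empirical copula. Asymptotic normality of this estimator for known marginals is treated in [10,3], and consistency for unbounded densities in [2]. Janssen, Swanepoel and Veraverbeke [6] proved a central limit theorem for unknown marginals, for smooth copulas and orders below $n^{1/2}$. In this note we find the limit law for all orders tending to infinity, under a local condition only.

We begin with notation. Let $X_1,\dots,X_n$ be a random sample in $\mathbb R^d$, $d\ge2$, with continuous marginals $F_1,\dots,F_d$ and copula $C$. The vectors $U_i$ with components $U_{ij}=F_j(X_{ij})$ have distribution function $C$. Write $\mu$ for their law, $\mu_n$ for their empirical measure and $\lambda$ for Lebesgue measure on $[0,1]^d$. Let $F_{nj}$ and $Q_j$ be the empirical distribution and quantile functions of $U_{1j},\dots,U_{nj}$, with $Q_j(0)=0$, and put $Q(p)=(Q_1(p_1),\dots,Q_d(p_d))$.

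For a signed measure $\pi$ we write $\pi[p]=\pi(\prod_j[0,p_j])$. The empirical copula is $C_n(p)=\mu_n[Q(p)]$. It depends only on the ranks $R_{ij}=nF_{nj}(U_{ij})$.

Fix $x\in(0,1)^d$ and let
$$P_{m,k}(u)=\binom mk u^k(1-u)^{m-k},\qquad W_k=\prod_{j=1}^dP'_{m,k_j}(x_j),\quad k\in\{0,\dots,m\}^d .$$
The Bernstein estimator of order $m=m(n)$ and its deterministic counterpart are
$$c_{m,n}(x)=\sum_kW_k\,C_n(k/m),\qquad b_m(x)=\sum_kW_k\,C(k/m).\tag{1}$$
For $m=n$, the estimator is the density of the empirical beta copula [12].

With $c$ the copula density and $\sigma_j^2=x_j(1-x_j)$, the theorem of [6] states that
$$\Big(\frac n{m^{d/2}}\Big)^{1/2}\{c_{m,n}(x)-b_m(x)\}\xrightarrow{d}N(0,\sigma^2(x)),\qquad \sigma^2(x)=c(x)\prod_{j=1}^d(4\pi\sigma_j^2)^{-1/2}.\tag{2}$$
It assumes that $d=2$, that $m=o\{n^{1/2}(\log n)^{-1}(\log\log n)^{-1/2}\}$, and that $C$ has continuous second order partial derivatives on $[0,1]^2$. Remarks in [6] allow the weaker global conditions of [11] and indicate the extension to $d>2$.

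The bound on $m$ comes from Stute's representation of $C_n$ [14]. Its remainder, of order $n^{-3/4}$ up to logarithms, is multiplied by $\sum_k|W_k|\asymp m^{d/2}$, so that approach needs $m=o(n^{1/d})$. A corresponding restriction appears for bivariate kernel estimators in [5, Proposition 3.1 of the preprint], where the bandwidth, which plays the role of $m^{-1/2}$, is $n^{-a}$ with $a<1/4$. We know of no later work that enlarges the range for (1).

Our contribution has three parts.

* If $C$ has a density near $x$ that is continuous and positive at $x$, one family of distributions approximates the law of $c_{m,n}(x)$ for every sequence $m\to\infty$. It yields (2) in the exact range $m=o(n^{2/d})$, and non-normal limits beyond that range.
* If $\liminf m/n^{2/(d+2)}>0$, continuity can be replaced by a condition that every copula satisfies almost everywhere.
* For $d=2$ this lower bound on $m$ cannot be relaxed, even for densities bounded away from zero and infinity.

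As in [14,11], we split the effect of the ranks into an oscillation of the empirical process and a drift. We localize both terms near $x$ before bounding them, which avoids Stute's remainder. For large orders we prove that the rank points near $x$ form a Poisson process in the limit. Related Poisson limits, for fixed points and cycles of permutations sampled from a copula, are due to Mukherjee [8].

Section 2 contains the limit theorem, and Section 3 shows that the lower bound on $m$ is sharp for $d=2$. Section 4 treats the bias, the choice of $m$ and confidence intervals. Two lemmas are proved in the Appendix.

## 2. Asymptotic distribution of the Bernstein estimator of the copula density

Let $|\cdot|$ denote the maximum norm, and let $B(r)=\{s\in[0,1]^d:|s-x|\le r\}$. We call $x$ a *Lebesgue point* if there is a number $c(x)\ge0$ such that the total variation measure of $\mu-c(x)\lambda$ satisfies
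$$|\mu-c(x)\lambda|(B(r))=o(r^d),\qquad r\downarrow0.\tag{3}$$
For every copula, almost every $x$ is a Lebesgue point, and $c$ is the density of the absolutely continuous part of $\mu$ [4, Theorems 3.20 and 3.22].

Let $Z_1<Z_2<\cdots$ be the points of a Poisson process on $(0,\infty)$ with mean function $t^{d/2}/\Gamma(1+d/2)$. Thus $Z_1$ has the Weibull law $P(Z_1>t)=\exp\{-t^{d/2}/\Gamma(1+d/2)\}$. Define
$$D_\theta=\sum_{i\ge1}\exp(-\theta^{-2/d}Z_i),\qquad \theta_n=c(x)\,\frac n{m^{d/2}}\prod_{j=1}^d(2\pi\sigma_j^2)^{1/2}.\tag{4}$$
For $d=2$, $D_\theta$ has the generalized Dickman distribution [9], with Laplace transform $\exp\{-\theta\int_0^1(1-e^{-ty})y^{-1}dy\}$.

We call a sequence of random variables *asymptotically normal* if it converges to $N(0,1)$ under some deterministic centering and scaling.

**Theorem 1.** *Let $m\to\infty$ and let $x\in(0,1)^d$ be a Lebesgue point. Assume at least one of the following.*

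*(A) $\liminf m/n^{2/(d+2)}>0$.*

*(B) In a neighborhood of $x$, $\mu$ has a bounded density. If $d=2$, this density is continuous at $x$.*

*Then:*

*(i) If $m=o(n^{2/d})$, then (2) holds.*

*Suppose in addition that $c(x)>0$.*

*(ii) If $\theta_n\to\theta\in(0,\infty)$, then $c_{m,n}(x)/c(x)\xrightarrow{d}D_\theta/\theta$.*

*(iii) If $\theta_n\to0$, then $-\theta_n^{2/d}\log c_{m,n}(x)\xrightarrow{d}Z_1$.*

*(iv) Whatever the behavior of $\theta_n$,*
$$\sup_{t}\Big|P\Big(\frac{c_{m,n}(x)}{b_m(x)}\le t\Big)-P\Big(\frac{D_{\theta_n}}{\theta_n}\le t\Big)\Big|\to0.\tag{5}$$

*(v) $c_{m,n}(x)$ is asymptotically normal if and only if $m=o(n^{2/d})$.*

**Remark 1.** If $\mu$ has a density near $x$ that is continuous at $x$, then (3) and (B) both hold. Part (i) therefore contains the theorem of [6]. Nothing is assumed away from $x$, where $C$ may have an unbounded density or a singular part. Under (A), the theorem applies to every copula at almost every point.

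**Remark 2.** Condition (A) is automatic in (ii) and (iii). Take $d=2$, $m=n$ and a Lebesgue point with $c(x)>0$. Then the density of the empirical beta copula converges in law to $c(x)D_\theta/\theta$, with $\theta=2\pi\sigma_1\sigma_2c(x)$. For $d\ge3$ that density falls under (iii) and tends to zero in probability.

**Proof.** Put $h=m^{-1/2}$, $\varepsilon_n=(nh^d)^{-1/2}$ and $\nu=\mu-c(x)\lambda$. The positive constants $K$ and $\kappa$ do not depend on $n$ and may change from line to line. We use two standard results.

First, let $\beta_j(p)=Q_j(p)-p$. The processes $n^{1/2}\{F_{nj}(p)-p\}$ and $n^{1/2}\beta_j(p)$ converge weakly to Brownian bridges in the supremum norm, and their sum tends to zero uniformly in probability [13, Chapter 3]. In particular both are asymptotically equicontinuous, and
$$\Delta_n:=\max_j\sup_p\{|F_{nj}(p)-p|+|\beta_j(p)|\}=O_P(n^{-1/2}).$$

Second, rectangles $I$ form a Vapnik–Chervonenkis class. By [15, Theorems 2.6.7 and 2.14.1], applied with envelope $\mathbf 1_A$, every Borel set $A$ satisfies
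$$E\sup_I|(\mu_n-\mu)(I\cap A)|\le K\{\mu(A)/n\}^{1/2},\tag{6}$$
where $K$ depends only on $d$.

*Step 1: known marginals.* Let $g_u(s)=mP_{m-1,\lfloor ms\rfloor}(u)$ for $0\le s<1$, and let $g(s)=\prod_jg_{x_j}(s_j)$. This is a probability density on $[0,1)^d$. Put $\hat U_{ij}=(R_{ij}-1)/n$.

We have $P'_{m,k}=m(P_{m-1,k-1}-P_{m-1,k})$, and $U_{ij}\le Q_j(k/m)$ if and only if $\hat U_{ij}<k/m$. Summation by parts gives, almost surely,
$$c_{m,n}(x)=\frac1n\sum_{i}g(\hat U_i),\qquad \tilde c_{m,n}(x):=\sum_kW_k\,\mu_n[k/m]=\frac1n\sum_ig(U_i),\qquad b_m(x)=\int g\,d\mu.\tag{7}$$

By Lemmas 1 and 2, $\int g\,d|\nu|\to0$ and $h^d\int g^2d|\nu|\to0$. Lemma 1 and dominated convergence give $h^d\int g^2d\lambda\to\prod_j(4\pi\sigma_j^2)^{-1/2}$; compare [1]. Hence
$$b_m(x)\to c(x),\qquad h^d\operatorname{Var}g(U_1)\to\sigma^2(x).$$
The summands of $\varepsilon_n^{-1}\{\tilde c_{m,n}(x)-b_m(x)\}$ are bounded by $K\varepsilon_n$. If $nh^d\to\infty$, Lindeberg's theorem therefore gives (2) for $\tilde c_{m,n}(x)$.

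*Step 2: the effect of the ranks.* Suppose that $nh^d\to\infty$, so that also $nh^2\to\infty$. For a finite signed measure $\pi$ define
$$T_n(\pi)=\sum_kW_k\{\pi[Q(k/m)]-\pi[k/m]\}.$$
Then
$$c_{m,n}(x)-\tilde c_{m,n}(x)=c(x)T_n(\lambda)+T_n(\mu_n-\mu)+T_n(\nu).\tag{8}$$
Part (i) follows once each term is shown to be $o_P(\varepsilon_n)$. Conditions (A) and (B) are needed only for the last term.

Split the following sum according to whether $|k/m-x_j|\le\eta$, and let $\eta\downarrow0$ after $n\to\infty$. Lemma 1(c) and asymptotic equicontinuity give
$$\sum_{k=0}^m|P'_{m,k}(x_j)|\,|\beta_j(k/m)-\beta_j(x_j)|=o_P(n^{-1/2}h^{-1}).\tag{9}$$
Since $\sum_kP'_{m,k}=0$ and $\sum_k(k/m)P'_{m,k}=1$, it follows that
$$\xi_j:=\sum_{k=0}^mP'_{m,k}(x_j)\beta_j(k/m)=o_P(\varepsilon_n),\qquad T_n(\lambda)=\prod_j(1+\xi_j)-1=o_P(\varepsilon_n).\tag{10}$$

To localize the other two terms, let
$$f_p(s)=\prod_{j}\{\mathbf 1(s_j\le p_j)-\mathbf 1(s_j\le x_j)\}.$$
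Up to sign, this is the indicator of a rectangle with opposite corners $x$ and $p$. Expand the product for $p=k/m$ or $p=Q(k/m)$. Every term except $\prod_j\mathbf 1(s_j\le p_j)$ is free of at least one $k_j$, and so vanishes when summed against $W_k$. Therefore
$$T_n(\pi)=\sum_kW_k\int(f_{Q(k/m)}-f_{k/m})\,d\pi .$$

Fix $L>0$ and put $\delta=Ln^{-1/2}$. Then $\delta/h\to0$, and we take $n$ so large that $\delta\le h$. As $L$ is arbitrary, it suffices to work on the event $\Omega_n=\{\Delta_n\le\delta\}$. On this event, with $r_k=|k/m-x|$, the function $f_{Q(k/m)}-f_{k/m}$ vanishes outside the deterministic set
$$A_k=\{s\in B(r_k+\delta):\ |s_j-k_j/m|\le\delta\text{ for some }j\}.$$

If $s\in A_k$, then $r_k^2\ge|s-x|^2/2-h^2$. Lemma 1(b) then gives
$$|W_k|\le Ke^{-\kappa|s-x|^2/h^2}\prod_je^{-\kappa(k_j/m-x_j)^2/h^2}.$$
For given $s$ and $j$, at most $2\delta/h^2+1$ values of $k_j$ satisfy $|s_j-k_j/m|\le\delta$. Summing over each of the other $d-1$ indices contributes a factor $K/h$. Hence
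$$\sum_k|W_k|\mathbf 1_{A_k}(s)\le K(\delta/h+h)\,h^{-d}e^{-\kappa|s-x|^2/h^2},$$
and Lemma 2 yields
$$\sum_k|W_k|\,\mu(A_k)=O(\delta/h+h),\qquad\sum_k|W_k|\,|\nu|(A_k)=o(\delta/h+h).\tag{11}$$

On $\Omega_n$ we have $|T_n(\mu_n-\mu)|\le2\sum_k|W_k|\sup_I|(\mu_n-\mu)(I\cap A_k)|$. Apply (6), the Cauchy–Schwarz inequality, the bound $\sum_k|W_k|\le Kh^{-d}$ and (11):
$$E\{|T_n(\mu_n-\mu)|\mathbf 1_{\Omega_n}\}\le Kn^{-1/2}\sum_k|W_k|\,\mu(A_k)^{1/2}\le K\varepsilon_n(\delta/h+h)^{1/2}=o(\varepsilon_n).\tag{12}$$

Finally, $|T_n(\nu)|\le2\sum_k|W_k|\,|\nu|(A_k)$ on $\Omega_n$. Under (A),
$$\varepsilon_n^{-1}(\delta/h+h)=Lh^{d/2-1}+(nh^{d+2})^{1/2}=O(1),$$
so (11) gives $T_n(\nu)=o_P(\varepsilon_n)$.

Under (B), take $\eta$ small and let $\omega(\eta)$ be the essential supremum of $|c(s)-c(x)|$ over $B(2\eta)$. For $r_k\le\eta$ and $n$ large,
$$|\nu|(A_k)\le\omega(\eta)\lambda(A_k)\le K\omega(\eta)\,\delta\,(r_k+h)^{d-1}.$$
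For all $k$, the uniform marginals of $\mu$ give $|\nu|(A_k)\le2d\{1+c(x)\}\delta$. By Lemma 1, $\sum_k|W_k|(r_k+h)^{d-1}\le K/h$ and $\sum_{r_k>\eta}|W_k|\to0$. Thus, on $\Omega_n$,
$$\varepsilon_n^{-1}|T_n(\nu)|\le KL\,\omega(\eta)h^{d/2-1}+o(1),$$
with $K$ independent of $\eta$. For $d\ge3$ this tends to zero. For $d=2$, let $\eta\downarrow0$ and use $\omega(\eta)\to0$. This proves (i).

*Step 3: the rank points near $x$.* From now on $c(x)>0$. Put
$$\rho=n^{-1/d},\qquad V_i=(U_i-x)/\rho,\qquad Y_i=(\hat U_i-x)/\rho .$$
We show that the point process of the $Y_i$ converges in distribution, in the vague topology, to a Poisson process $\Pi$ on $\mathbb R^d$ with constant intensity $c(x)$.

Let $S_n$ have components $\{F_{nj}(x_j)-x_j\}/\rho$. Recall that $\hat U_{ij}=F_{nj}(U_{ij})-1/n$ and $\rho\ge n^{-1/2}$. So for every fixed $L$,
$$S_n=O_P(1),\qquad\max_i|Y_i-V_i|=O_P(1),\qquad\max_{i:|V_i|\le L}|Y_i-V_i-S_n|=o_P(1).$$
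By (3), the number of indices with $|V_i|\le L$ is $O_P(1)$.

For $d=2$ the shift $S_n$ is not negligible, so we decouple it from the points near $x$. Let $B_n=B(\rho\log n)$. Put $U_i'=U_i$ if $U_i\notin B_n$, and otherwise let $U_i'$ be an independent draw from $\mu(\cdot\mid B_n^c)$. Given whether $U_i\in B_n$, and given its value if it is, $U_i'$ always has law $\mu(\cdot\mid B_n^c)$. Hence the version $S_n'$ of $S_n$ computed from the $U_i'$ is independent of the collection of sample points in $B_n$.

Only $O_P((\log n)^d)$ observations have been changed, so $S_n'-S_n=O_P\{(\log n)^d/(n\rho)\}=o_P(1)$. For continuous $f\ge0$ with compact support, we obtain
$$\sum_if(Y_i)=\sum_{i:U_i\in B_n}f(V_i+S_n')+o_P(1).$$
Given $S_n'=z$, the conditional expectation of $\exp\{-\sum_{i:U_i\in B_n}f(V_i+z)\}$ is
$$\Big[1-\int_{B_n}\{1-e^{-f((s-x)/\rho+z)}\}\,\mu(ds)\Big]^n .$$
By (3), this tends to $\exp\{-c(x)\int(1-e^{-f(y)})dy\}$, uniformly for bounded $z$. As $S_n'=O_P(1)$, the Laplace functionals converge, which proves the claim [7, Theorem 16.16].

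We also need a tail bound. For all $\kappa,\eta>0$,
$$\lim_{L\to\infty}\limsup_nP\Big(\sum_{i:|Y_i|>L}e^{-\kappa|Y_i|^2}>\eta\Big)=0.\tag{13}$$
Indeed, if $\max_i|Y_i-V_i|\le L/2$, then $|Y_i|>L$ implies $L/2<|V_i|\le2|Y_i|$. The sum is then at most $e^{-\kappa L^2/32}\sum_ie^{-\kappa|V_i|^2/8}$, and the last sum has bounded expectation by Lemma 2. In particular $\sum_ie^{-\kappa|Y_i|^2}=O_P(1)$.

*Step 4: proof of (ii) and (iii).* Put
$$\tau_n=\rho^2/h^2,\qquad q(y)=\sum_j\frac{y_j^2}{2\sigma_j^2},\qquad c_*=c(x)\prod_j(2\pi\sigma_j^2)^{1/2},$$
so that $\theta_n=c_*\tau_n^{-d/2}$. By (7),
$$G_n:=\frac{\theta_nc_{m,n}(x)}{c(x)}=\sum_i\gamma_n(Y_i),\qquad\gamma_n(y)=h^d g(x+\rho y)\prod_j(2\pi\sigma_j^2)^{1/2}.$$
Lemma 1 gives
$$\log\gamma_n(y)=-\tau_nq(y)+o(1+\tau_n),\qquad\gamma_n(y)\le Ke^{-\kappa\tau_n|y|^2},\tag{14}$$
where the first relation is uniform on bounded sets.

The ellipsoid $\{q\le t\}$ has volume $c_*t^{d/2}/\{c(x)\Gamma(1+d/2)\}$. So the ordered values $c_*^{2/d}q(y)$, $y\in\Pi$, are distributed as $(Z_i)$.

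In case (ii), $\tau_n\to\tau=(c_*/\theta)^{2/d}$. By Step 3 and (14), for each $L$,
$$\sum_{i:|Y_i|\le L}\gamma_n(Y_i)\xrightarrow{d}\sum_{y\in\Pi,\,|y|\le L}e^{-\tau q(y)}.$$
By (13) and (14) we may let $L\to\infty$. This gives $G_n\xrightarrow{d}D_\theta$, which is (ii).

In case (iii), $\tau_n\to\infty$. Let $M_n=\min_iq(Y_i)$. Step 3 gives $c_*^{2/d}M_n\xrightarrow{d}Z_1$. Fix $L$ and consider the event that the minimum is attained in $\{|y|\le L\}$ and $M_n\le\kappa L^2/2$, with $\kappa$ from (14). For large $L$ and $n$, its probability is arbitrarily close to one. On this event, (14) gives
$$e^{-\tau_nM_n+o(\tau_n)}\le G_n\le\#\{i:|Y_i|\le L\}\,e^{-\tau_nM_n+o(\tau_n)}+Ke^{-\kappa(\tau_n-1)L^2}\sum_ie^{-\kappa|Y_i|^2}.$$
The count and the last sum are $O_P(1)$, so $\tau_n^{-1}\log G_n=-M_n+o_P(1)$. Since $\theta_n^{2/d}=c_*^{2/d}/\tau_n$ and $\theta_n^{2/d}\log\theta_n\to0$, part (iii) follows.

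*Step 5: proof of (iv) and (v).* We need four properties of $D_\theta$.

* Its law is continuous, because $Z_1$ has a density given $Z_2,Z_3,\dots$.
* It is almost surely continuous and increasing in $\theta$.
* Its $p$th cumulant is $\theta p^{-d/2}$. Hence it is not normal, and $(2^{d/2}\theta)^{1/2}(D_\theta/\theta-1)\xrightarrow{d}N(0,1)$ as $\theta\to\infty$.
* As $\theta\to0$, $\theta^{2/d}\log(D_\theta/\theta)\to-Z_1$ almost surely.

To prove (5), it suffices to consider subsequences along which $\theta_n\to\theta\in[0,\infty]$. Apply to both $c_{m,n}(x)/b_m(x)$ and $D_{\theta_n}/\theta_n$ the increasing map
$$t\mapsto(2^{d/2}\theta_n)^{1/2}(t-1),\qquad t\mapsto t,\qquad\text{or}\qquad t\mapsto\theta_n^{2/d}\log t,$$
according as $\theta=\infty$, $0<\theta<\infty$ or $\theta=0$. By (i)–(iii) and $b_m(x)\to c(x)$, the two transformed variables have the same continuous limit law. Pólya's theorem gives (5).

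Sufficiency in (v) is part (i). If $m\ne o(n^{2/d})$, then $\theta_n\to\theta<\infty$ along a subsequence. For $\theta>0$, part (ii) and the convergence of types theorem exclude asymptotic normality. For $\theta=0$, let $0<z_1\le z_2\le z_3$ be the quartiles of $c_{m,n}(x)$. By (iii), $z_3/z_2\to\infty$, and $z_3-z_2\ge(z_3/z_2-1)(z_2-z_1)$. Asymptotic normality would force $(z_3-z_2)/(z_2-z_1)\to1$, a contradiction. ∎

**Remark 3.** In case (i), the limits at finitely many distinct points satisfying the assumptions are jointly normal and independent. Indeed, (8) is negligible at each point, and by Lemma 1(b) the product of two of the kernels $g$ tends to zero uniformly. Consequently, the supremum of the absolute normalized process over an open set where $c$ is continuous and positive tends to infinity in probability, whatever the centering. The process convergence suggested in [6, Remark 4] thus cannot hold in the supremum norm.

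## 3. The range of orders for an arbitrary bivariate copula

For a rough copula, a small order can also destroy normality. The ranks displace the cell boundaries $k/m$ by about $n^{-1/2}$. When $m=o(n^{1/2})$, the strips swept out by this displacement have small total area, and the density may behave atypically on them.

**Theorem 2.** *Let $d=2$ and $m\to\infty$. Then (2) holds for every copula at almost every $x$ if and only if*
$$\liminf m/n^{1/2}>0\qquad\text{and}\qquad m/n\to0 .$$
*If $\liminf m/n^{1/2}=0$, there is a copula, depending on the sequence $m$, with density between $1/2$ and $3/2$, such that for almost every $x$ the estimator $c_{m,n}(x)$ is not asymptotically normal.*

**Proof.** Sufficiency follows from Theorem 1(i) under (A). The condition $m/n\to0$ is necessary by Theorem 1(v), applied to the independence copula. It remains to construct the example.

Put $n_0=1$. Choose inductively $n_1<n_2<\cdots$ such that $m_l=m(n_l)$ and $w_l=l\,n_l^{-1/2}$ satisfy $2m_lw_l\le2^{-l}n_{l-1}^{-1/2}$. Let $J_l\subset[0,1]$ be the union of the disjoint intervals $\{|s-k/m_l|<w_l\}$, $0\le k\le m_l$. The total length of the sets $J_i$ with $i>l$ is at most $2^{-l}n_l^{-1/2}$.

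On the $k$th interval of $J_l$ define
$$\phi_l(s)=\sin(k/m_l^{1/2})\operatorname{sign}(s-k/m_l).$$
Let $\phi(s)=\phi_l(s)$, where $l$ is the largest index with $s\in J_l$, and let $\phi(s)=0$ if there is no such index. Put $\bar\phi=\int_0^1\phi$. Let $\psi=1/4$ on $[0,1/2]$ and $\psi=-1/4$ on $(1/2,1]$. Then
$$c(s,t)=1+\{\phi(s)-\bar\phi\}\psi(t)$$
is a copula density with values in $[1/2,3/2]$.

Fix a Lebesgue point $x=(u,v)$ such that $v\ne1/2$ and $\cos(um_l^{1/2})\not\to0$. Almost every point qualifies: by the Riemann–Lebesgue lemma, the average of $\cos^2(um_l^{1/2})$ over any set of positive measure tends to $1/2$.

We work along $n=n_l$. There $nh^2\to\infty$ and $\varepsilon_n=n^{-1/2}h^{-1}$. Relations (9), (10) and (12) do not use (A) or (B), so
$$c_{m,n}(x)-\tilde c_{m,n}(x)=T_n(\mu-\lambda)+o_P(\varepsilon_n).$$
By the product form of $c-1$,
$$T_n(\mu-\lambda)=(e_1+\zeta_1)(e_2+\zeta_2)-e_1e_2,$$
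where $e_1=\int(\phi-\bar\phi)g_u$ is bounded, $e_2=\int\psi g_v\to\psi(v)$, and
$$\zeta_1=\sum_kP'_{m,k}(u)\int_{k/m}^{Q_1(k/m)}(\phi-\bar\phi),\qquad\zeta_2=\sum_kP'_{m,k}(v)\int_{k/m}^{Q_2(k/m)}\psi .$$

Since $\psi$ is constant near $v$, Lemma 1(c) and (10) give $\zeta_2=\psi(v)\xi_2+o_P(n^{-1/2})=o_P(\varepsilon_n)$.

The event $\Delta_n<w_l$ has probability tending to one. On it, uniformly in $k$,
$$\int_{k/m}^{Q_1(k/m)}\phi=\sin(kh)\,|\beta_1(k/m)|+O(2^{-l}n^{-1/2}).$$
Lemma 1(c), (9) and (10) now give
$$\zeta_1=|\beta_1(u)|\sum_kP'_{m,k}(u)\sin(kh)+o_P(\varepsilon_n).$$
The last sum is the imaginary part of $m(e^{\mathrm ih}-1)(1-u+ue^{\mathrm ih})^{m-1}$. It therefore equals $h^{-1}\{e^{-u(1-u)/2}\cos(u/h)+o(1)\}$. Altogether,
$$\frac{c_{m,n}(x)-b_m(x)}{\varepsilon_n}=\frac{\tilde c_{m,n}(x)-b_m(x)}{\varepsilon_n}+\psi(v)e^{-u(1-u)/2}\cos(um^{1/2})\,n^{1/2}|F_{n1}(u)-u|+o_P(1).$$

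The covariance of the first term on the right with $n^{1/2}\{F_{n1}(u)-u\}$ is at most $hb_m(x)\to0$ in absolute value. By the bivariate Lindeberg theorem, these two variables converge jointly to independent nondegenerate normal variables $N'$ and $N''$. Along a further subsequence the cosine has a nonzero limit, and the left side converges to $N'+a|N''|$ with $a\ne0$. This law has a nonzero third cumulant. By the convergence of types theorem, $c_{m,n}(x)$ is not asymptotically normal. ∎

**Remark 4.** By (B), no example with a bounded density exists for $d\ge3$. We do not claim that (A) is sharp in those dimensions.

## 4. Asymptotic bias, optimal order and confidence intervals

The bias also depends only on the local behavior of $c$. By (7) and Lemma 1(b), the part of $\mu$ outside a neighborhood of $x$ contributes an amount to $b_m(x)$ that is exponentially small in $m$.

Suppose that $\mu$ has a density near $x$ with $|c(s)-c(x)|\le K|s-x|^\alpha$, where $0<\alpha\le1$. Lemma 1(b) gives $b_m(x)-c(x)=O(m^{-\alpha/2})$. So $c(x)$ may replace $b_m(x)$ in (2) whenever
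$$m/n^{2/(d+2\alpha)}\to\infty\qquad\text{and}\qquad m=o(n^{2/d}).$$
For $d=2$, all these orders lie outside the range of [6].

Now let $c$ be twice continuously differentiable near $x$. Under the density $g$ the coordinates $s_j$ are independent, and $s_j-x_j$ has mean $(1-2x_j)/(2m)$ and second moment $\sigma_j^2/m+O(m^{-2})$. Taylor's formula gives the analogue of the expansion in [6, Section 3]:
$$b_m(x)=c(x)+\frac{b(x)}{2m}+o(m^{-1}),\qquad b(x)=\sum_{j}\{(1-2x_j)\partial_jc(x)+\sigma_j^2\partial_j^2c(x)\}.$$
For $m\sim an^{2/(d+4)}$ with $a>0$, Theorem 1(i) then yields
$$n^{2/(d+4)}\{c_{m,n}(x)-c(x)\}\xrightarrow{d}N\Big(\frac{b(x)}{2a},\,a^{d/2}\sigma^2(x)\Big).$$
If $b(x)c(x)\ne0$, the second moment of this limit is smallest at $a=\{b^2(x)/(d\sigma^2(x))\}^{2/(d+4)}$. For $d\ge4$ this optimal order does not satisfy $m=o(n^{1/d})$, so it is not reached by the argument based on Stute's remainder.

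Finally, (5) gives one confidence interval for all three regimes. Let $H_\theta$ be the distribution function of $D_\theta$, and let $a_n=nm^{-d/2}\prod_j(2\pi\sigma_j^2)^{1/2}$, which is known. For $0<\gamma<1$ put
$$\mathcal I_n=\{t>0:\ \gamma/2\le H_{a_nt}(a_nc_{m,n}(x))\le1-\gamma/2\}.$$
This set is an interval, because $D_\theta$ increases with $\theta$.

Assume the conditions of Theorem 1, with $c(x)>0$ and $(n/m^{d/2})^{1/2}\{b_m(x)-c(x)\}\to0$. Step 5 then proves (5) with $c(x)$ in place of $b_m(x)$. Since $\theta_n=a_nc(x)$ and $H_{\theta_n}$ is continuous,
$$P\{c(x)\in\mathcal I_n\}\to1-\gamma .$$
The bias condition is automatic when $n/m^{d/2}$ is bounded, as for the empirical beta copula. In that case the interval is valid, but it does not shrink to $c(x)$.

## Appendix

The first lemma collects classical estimates for binomial probabilities in the form used above. The second concerns Lebesgue points.

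**Lemma 1.** *Fix $0<u<1$, and let $m\ge2$ and $h=m^{-1/2}$.*

*(a) As $(s,m)\to(u,\infty)$,*
$$\{2\pi u(1-u)\}^{1/2}h\,g_u(s)=\exp\Big\{-(1+o(1))\frac{(s-u)^2}{2u(1-u)h^2}+o(1)\Big\}.$$

*(b) There are $K,\kappa>0$, depending only on $u$, such that for all $s$, $k$ and $m$,*
$$h\,g_u(s)\le Ke^{-\kappa(s-u)^2/h^2},\qquad|P'_{m,k}(u)|\le Ke^{-\kappa(k/m-u)^2/h^2}.$$

*(c) For $p\ge0$ and $\eta>0$, $\sum_k(1+|k/m-u|/h)^p|P'_{m,k}(u)|=O(1/h)$, and $\sum_{|k/m-u|>\eta}|P'_{m,k}(u)|$ is exponentially small in $m$.*

**Proof.** Put $t=k/m$ and $\ell(t)=t\log(t/u)+(1-t)\log\{(1-t)/(1-u)\}$. Then $\ell(t)\ge2(t-u)^2$, and $\ell(t)\sim(t-u)^2/\{2u(1-u)\}$ as $t\to u$. Moreover,
$$P_{m,k}(u)=P_{m,k}(t)\,e^{-m\ell(t)}.$$
By Stirling's formula, $P_{m,k}(t)\sim\{2\pi mt(1-t)\}^{-1/2}$, uniformly for $t$ in compact subsets of $(0,1)$. Use this with $m-1$ in place of $m$, together with $|\lfloor ms\rfloor/(m-1)-s|\le1/(m-1)$. This gives (a).

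The same identity gives $P_{m,k}(u)\le Khe^{-m(t-u)^2}$ for all $k$. For $t$ near $u$ this follows from Stirling's formula, and for other $t$ from $P_{m,k}(t)\le1$. The first bound in (b) follows. The second follows from
$$P'_{m,k}(u)=\frac{m(t-u)}{u(1-u)}P_{m,k}(u).$$
Summing the second bound over $k$ gives (c), since the points $(k/m-u)/h$ have spacing $h$. ∎

**Lemma 2.** *Let $x$ be a Lebesgue point, $\nu=\mu-c(x)\lambda$ and $\kappa>0$. As $r\downarrow0$,*
$$r^{-d}\int e^{-\kappa|s-x|^2/r^2}|\nu|(ds)\to0,\qquad r^{-d}\int e^{-\kappa|s-x|^2/r^2}\mu(ds)=O(1).$$

**Proof.** The function $\epsilon(r)=r^{-d}|\nu|(B(r))$ is bounded on $(0,\infty)$ and tends to zero as $r\downarrow0$. Splitting the cube into shells bounds the first expression by $\sum_{i\ge1}e^{-\kappa(i-1)^2}i^d\epsilon(ir)$. This tends to zero by dominated convergence. The second statement follows from $\mu\le|\nu|+c(x)\lambda$. ∎
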